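# ON THE THREE KERNELS OF A QUASIDIFFERENTIABLE FUNCTION

Claude

*Autonomous unpublished manuscript*

Xia attached three kernels to the quasidifferentials of a function at a point. In the plane they satisfy an identity. We find what remains of it in higher dimensions, assuming only quasidifferentiability. All triples of subspaces of $\mathbb R^n$ that the kernels can span are determined. In particular, a quasidifferentiable function on $\mathbb R^n$ is Gâteaux differentiable exactly when its two symmetric kernels vanish. For $n\ge3$ these two kernels can be arbitrarily small while the derivative stays far from linear. In every infinite-dimensional Banach space they can both vanish at a point of nondifferentiability.

AMS subject classification: 49J52, 52A20, 90C.

Key words: quasidifferentiable functions, kernels, pairs of convex sets, directional convexity.

## 1. Introduction

Let $f$ be quasidifferentiable at $x\in\mathbb R^n$ in the sense of [2]. Write $\mathcal Df(x)$ for the family of all pairs $[\underline\partial f(x),\overline\partial f(x)]$ of nonempty compact convex sets such that

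$$f'(x;d)=\max_{v\in\underline\partial f(x)}\langle v,d\rangle+\min_{w\in\overline\partial f(x)}\langle w,d\rangle,\qquad\forall d\in\mathbb R^n .$$

Three intersections over $\mathcal Df(x)$ appear in [9]:

$$\partial_*f(x)=\bigcap\big(\underline\partial f(x)+\overline\partial f(x)\big),\quad
\partial^*f(x)=\bigcap\big(\overline\partial f(x)-\overline\partial f(x)\big),\quad
\partial^-f(x)=\bigcap\big(\underline\partial f(x)-\underline\partial f(x)\big).$$

We take them as the definition of the kernels. The first is the sub-kernel and the second is the super-kernel. The third equals $\partial^*(-f)(x)$ and was introduced in [9, Sec. 3] as an auxiliary set. We call the last two the *symmetric kernels*.

Under two hypotheses, denoted there by $(H^+)$ and $(H^-)$, Xia obtained

$$f'(x;\cdot)=\delta^*(\cdot\,|\,\partial_*f(x))-\delta^*(\cdot\,|\,\partial^*f(x)),\tag{1.1}$$

where $\delta^*$ denotes the support function. Formula (1.1) holds for every quasidifferentiable function when $n=1$, due to Gao [3], and when $n=2$, due to Gao, Xia and Zhang [4]. For larger $n$, special classes of functions with well-behaved kernels were studied in [10] and [6].

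Suppose that (1.1) holds for both $f$ and $-f$. Adding the two formulae and using $\partial_*(-f)(x)=-\partial_*f(x)$, one gets

$$\partial_*f(x)-\partial_*f(x)=\partial^*f(x)+\partial^-f(x).\tag{1.2}$$

The left side reduces to $\{0\}$ exactly when $f'(x;\cdot)$ is linear. So (1.2) says that the symmetric kernels together account for all the nonsmoothness of $f$. Is this still so for an arbitrary quasidifferentiable function? In particular, must $f$ be differentiable if both symmetric kernels vanish? We have not found these questions in the literature.

In $\mathbb R^n$ the right side of (1.2) always lies in $n+1$ times the left side (Proposition 2.2). In the other direction there are four regimes.

| Space | Relation between the two sides of (1.2) |
|---|---|
| $n\le2$ | They are equal, by [3], [4]. |
| $n=3$ | They span the same subspace, but the ratio of their diameters is unbounded. |
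| $4\le n<\infty$ | Their spans may differ, but they vanish together. |
| Infinite-dimensional Banach space | The right side may vanish while the left side does not. |

The main result, Theorem 3.1, lists all possible triples of spans. Theorem 4.2 determines which concave positively homogeneous functions are limits of derivatives whose symmetric kernels shrink to the origin. It also shows that (1.1) fails for some functions whenever $n\ge3$. Theorem 5.1 gives the last line of the table.

One idea is borrowed from the calculus of variations. Kirchheim and Kristensen [5] proved that a positively homogeneous function on $\mathbb R^n$ which is convex along a spanning set of directions has a supporting linear function at each of these directions. The repeated passage to tangent functions in Theorem 2.6 is modelled on their result. Here the directions are not given in advance and must be extracted from the kernel one at a time, and directions of concavity must be followed as well. The only result on kernels that we use without proof is (1.1) for $n\le2$.

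## 2. Kernels and directions of convexity

The kernels depend only on $h=f'(x;\cdot)$, and $h$ is its own directional derivative at $0$. We therefore write $\partial_*h$, $\partial^*h$, $\partial^-h$. For a Banach space $E$, let $Q(E)$ be the space of differences of continuous sublinear functions. For $h\in Q(E)$, let $P(h)$ be the set of continuous sublinear $p$ for which $h+p$ is sublinear. The quasidifferentials are the pairs $[\partial(h+p),-\partial p]$ with $p\in P(h)$, where $\partial$ is the subdifferential at $0$, a weak* compact subset of $E^*$. Define

$$\omega_h(d):=\inf_{p\in P(h)}\big(p(d)+p(-d)\big).$$

This is the directional superderivative of [9]. It is even, nonnegative and positively homogeneous. Comparing support functions, one has

$$\partial^*h=\{v\mid\langle v,\cdot\rangle\le\omega_h\},\qquad
\partial_*h=\{v\mid\langle v,\cdot\rangle\le h+\omega_h\}.\tag{2.1}$$

**Lemma 2.1.** For $h\in Q(E)$ and $z,d\in E$,

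$$h(z+d)+h(z-d)-2h(z)\ge-\omega_h(d),\tag{2.2}$$

$$h(z+d)-h(z)\le\delta^*(d\,|\,\partial_*h).\tag{2.3}$$

**Proof.** Let $p\in P(h)$ and $q=h+p$. The second difference of $q$ is nonnegative, and that of $p$ is at most $p(d)+p(-d)$. This gives (2.2).

The Michel–Penot derivative $\varphi(d)=\sup_z[h(z+d)-h(z)]$, see [7], is continuous and sublinear. It satisfies $\varphi(d)\le q(d)+p(-d)$ for every $p\in P(h)$. Hence $\varphi\le h+\omega_h$, so $\partial\varphi\subset\partial_*h$, and (2.3) follows. $\square$

In particular $\partial_*h\ne\emptyset$. From now until Section 5 we take $E=\mathbb R^n$.

**Proposition 2.2.** For every $h\in Q(\mathbb R^n)$,

$$\partial^*h+\partial^-h\subset(n+1)(\partial_*h-\partial_*h).$$

**Proof.** Adding a linear function to $h$ translates $S=\partial_*h$ and leaves the symmetric kernels unchanged. So we may put the centroid of $S$ at $0$. Then $-S\subset nS$ by a classical theorem of Minkowski [8]. By (2.3) and (2.1),

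$$-h(d)\le\delta^*(-d\,|\,S)\le n\,\delta^*(d\,|\,S)\le n\,(h+\omega_h)(d).$$

Thus $\omega_h\le(n+1)(h+\omega_h)$, and $\partial^*h\subset(n+1)S$. The same argument for $-h$ gives $\partial^-h\subset-(n+1)S$. $\square$

Define the subspaces

$$X(h):=\operatorname{span}\partial^*h,\qquad Y(h):=\operatorname{span}\partial^-h,\qquad V(h):=\operatorname{span}(\partial_*h-\partial_*h),$$

$$U(h):=\{u\mid h(z+su)=h(z)+s\,h(u),\ \forall z\in\mathbb R^n,\ \forall s\in\mathbb R\}.$$

Then $Y(h)=X(-h)$, and $X(h)+Y(h)\subset V(h)$ by Proposition 2.2. We denote by $\pi_W$ the orthogonal projection onto a subspace $W$.

**Lemma 2.3.** One has $V(h)=U(h)^\perp$, and $\omega_h(d+u)=\omega_h(d)$ for $u\in U(h)$. If $W\supset V(h)$ is a subspace, then $h$ and $h|_W$ have the same kernels, up to a translation of the sub-kernel.

**Proof.** Let $U=U(h)$ and let $\pi$ be any linear projection with null space $U$. Since $h-h\circ\pi$ is linear, $p\in P(h)$ implies $p\circ\pi\in P(h)$. Hence $\omega_h\le\omega_h\circ\pi$, and so $\omega_h=0$ on $U$. For $d\notin U$ choose $\pi$ with $\pi d=d$. This gives $\omega_h(d+u)\le\omega_h(d)$, and equality follows by symmetry.

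By (2.1), $\langle v,u\rangle=h(u)$ for all $v\in\partial_*h$ and $u\in U$. Thus $U\perp V(h)$. Conversely, let $u\perp V(h)$, so that $\langle\cdot,u\rangle$ has a constant value $c$ on $\partial_*h$. By (2.3), $h(z+su)-h(z)\le sc$ for all $z$ and all real $s$. Replacing $(z,s)$ by $(z+su,-s)$ gives equality, so $u\in U$.

Finally, $h-h\circ\pi_W$ is linear. The maps $p\mapsto p|_W$ and $p\mapsto p\circ\pi_W$ show that $\omega_{h|_W}=\omega_h$ on $W$. Hence $\omega_h=\omega_{h|_W}\circ\pi_W$, and the last assertion follows from (2.1). $\square$

We say that $h$ is *convex along* $e$ if $s\mapsto h(z+se)$ is convex on $\mathbb R$ for every $z$. Concavity along $e$ is defined likewise. The tangent function of $h$ at $u$ is

$$h_u(d):=h'(u;d)=\lim_{s\to+\infty}\big[h(d+su)-s\,h(u)\big].$$

**Lemma 2.4.** Let $h\in Q(\mathbb R^n)$.

(a) $h_u\in Q(\mathbb R^n)$, $\partial^*h_u\subset\partial^*h$, $U(h_u)\supset U(h)+\mathbb Ru$, and $h_u(u)=h(u)$.

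(b) If $h_u=\ell-p$, with $\ell$ linear and $p$ a seminorm, then $\partial p\subset\partial^*h$.

(c) If $h$ is convex along $e$, then $h_e\le h$ and $h(e)+h(-e)\ge0$. The last inequality is strict unless $e\in U(h)$.

(d) If $h$ is convex along $e$ and concave along $b$, then $h_e$ is concave along $b$ and $h_e(b)=h(b)$.

**Proof.** (a) If $p\in P(h)$, then $p_u\in P(h_u)$ and $p_u\le p$. Hence $\omega_{h_u}\le\omega_h$. The other assertions follow from the limit formula.

(b) By (2.2) with $z=0$ one has $\omega_{h_u}\ge2p$. Now use (2.1) and (a).

(c) The function $s\mapsto h(z+se)-s\,h(e)$ is convex and has the finite limit $h_e(z)$ at $+\infty$. So it is nonincreasing. Therefore $h_e\le h$, and

$$h(z+se)\le h(z)+s\,h(e),\qquad s\ge0.\tag{2.4}$$

The same holds with $-e$ in place of $e$. Consequently

$$h(z)\le h(z+se)+s\,h(-e)\le h(z)+s\big(h(e)+h(-e)\big),\qquad s\ge0,$$

which gives the remaining assertions.

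(d) Concavity passes to pointwise limits. By (2.4), $h(b+se)\le h(b)+s\,h(e)$. Applying (2.4) to $-h$ along $b$, at the point $se$, gives the opposite inequality. Hence $h_e(b)=h(b)$. $\square$

The next lemma is where finite dimension is essential.

**Lemma 2.5.** If $X(h)\ne V(h)$, then $h$ is convex along some $e\in X(h)^\perp\setminus U(h)$.

**Proof.** Let $V=V(h)$. Suppose that $\omega_h(d)\ge c|d|$ on $V$ for some $c>0$. By Lemma 2.3, $\omega_h\ge c\,|\pi_V\cdot|$ everywhere. Then $\partial^*h$ contains a ball of $V$, contrary to the assumption.

So there are unit vectors $d_k\in V$ with $d_k\to e$ and $\omega_h(d_k)\to0$. Since $e$ is a unit vector of $V$, it is not in $U(h)$. By (2.1), $e\perp\partial^*h$. Put $d=sd_k$ in (2.2) and let $k\to\infty$. This shows that $h$ is midpoint convex, and hence convex, along $e$. $\square$

**Theorem 2.6.** Let $h\in Q(\mathbb R^n)$ be convex along $e$, where $e=0$ is allowed. Then there is $g\in Q(\mathbb R^n)$ such that

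$$g\le h,\qquad X(h)^\perp\subset U(g),\qquad g(e)=h(e),$$

and $g(b)=h(b)$ whenever $h$ is concave along $b$.

**Proof.** Put $h^1=h_e$. As long as $X(h^k)\ne V(h^k)$, take a direction $e_k$ given by Lemma 2.5 for $h^k$, and put $h^{k+1}=(h^k)_{e_k}$. The dimension of $U(h^k)$ increases strictly, so the process stops at a function $g$ with $X(g)=V(g)$.

By Lemma 2.4, neither the function nor its super-kernel increases at any step. Hence $g\le h$ and $U(g)=X(g)^\perp\supset X(h)^\perp$. By Lemma 2.4(d), each step preserves a direction of concavity and the value of the function there. This gives $g(b)=h(b)$. It also gives $g(e)=h^1(e)=h(e)$, because $h^1$ is affine along $e$. $\square$

**Corollary 1.** One has $h(d)+h(-d)\ge0$ for all $d\perp\partial^*h$. If $\partial^*f(x)=\{0\}$, then there is $v\in\mathbb R^n$ with $\langle v,\cdot\rangle\le f'(x;\cdot)$. $\square$

## 3. The subspaces spanned by the kernels

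**Theorem 3.1.** Let $X,Y,V$ be subspaces of $\mathbb R^n$. There is $h\in Q(\mathbb R^n)$ with

$$X(h)=X,\qquad Y(h)=Y,\qquad V(h)=V$$

if and only if $X+Y\subset V$ and at least one of the following holds:

(i) $V=X+Y$, and $X$ and $Y$ are not one and the same line;

(ii) $X\not\subset Y$, $Y\not\subset X$ and $\dim(X+Y)\ge3$.

We shall use two elementary tests for convexity. First, a continuous function which is locally convex outside a subspace of codimension at least two is convex, since the segments missing that subspace are dense. Second, local convexity of a positively homogeneous function at a point can be checked on an affine hyperplane through that point which misses the origin.

**Proof of necessity.** We already know that $X+Y\subset V$. Suppose that $X+Y\ne V$. We prove (ii).

By Lemma 2.5, applied to $h$ and to $-h$, the function $h$ is convex along some $e\in X^\perp\setminus U(h)$ and concave along some $b\in Y^\perp\setminus U(h)$. By Lemma 2.4(c),

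$$h(e)+h(-e)>0,\qquad h(b)+h(-b)<0 .$$

The corollary of Theorem 2.6, applied to $h$ and to $-h$, gives $b\notin X^\perp$ and $e\notin Y^\perp$. Hence $X\not\subset Y$ and $Y\not\subset X$.

Assume that $\dim(X+Y)\le2$. Then $X$ and $Y$ are distinct lines. With $N=(X+Y)^\perp$ one has

$$X^\perp=N\oplus\mathbb Re,\qquad Y^\perp=N\oplus\mathbb Rb,\qquad\mathbb R^n=N\oplus\mathbb Re\oplus\mathbb Rb .$$

Fix $e'\in\{e,-e\}$ and $b'\in\{b,-b\}$. Apply Theorem 2.6 to $h$ with the direction $e'$, and to $-h$ with the direction $b'$. We obtain functions $g\le h\le G$, both equal to $h$ at $e'$ and at $b'$, such that

$$N+\mathbb Re\subset U(g),\qquad N+\mathbb Rb\subset U(G).$$

On $N$ both $g$ and $G$ are linear and $g\le G$. Hence $g=h=G$ on $N$. For $w\in N$ and $s,t\ge0$, both $g$ and $G$ take the value $h(w)+s\,h(e')+t\,h(b')$ at $w+se'+tb'$. So $h$ takes this value too.

The four choices of $(e',b')$ cover $\mathbb R^n$, and $h|_N$ is linear. Therefore $N\subset U(h)$, i.e., $V\subset X+Y$. This contradiction proves (ii).

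It remains to exclude the case where $X=Y=V$ is a line. In that case Lemma 2.3 shows that $h$ is a linear function plus a multiple of $|\pi_V\cdot|$. Then $h$ is convex or concave, so $X=\{0\}$ or $Y=\{0\}$, which is impossible.

**Proof of sufficiency.** Suppose (i) holds. One can choose bases $\{a_i\}$ of $X$ and $\{c_j\}$ of $Y$ so that no $a_i$ is parallel to any $c_j$. Put

$$h(d)=\sum_j|\langle c_j,d\rangle|-\sum_i|\langle a_i,d\rangle| .$$

This representation gives $X(h)\subset X$, $Y(h)\subset Y$ and $V(h)\subset X+Y$. Take $u\in a_i^\perp$ lying on none of the other hyperplanes $a_k^\perp$, $c_j^\perp$. Then $h_u+|\langle a_i,\cdot\rangle|$ is linear, so $a_i\in\partial^*h$ by Lemma 2.4(b). Likewise $c_j\in\partial^-h$. Thus all three inclusions are equalities.

Suppose now that (ii) holds. By Lemma 2.3 we may assume $V=\mathbb R^n$. We look for $h$ in the form

$$h(d)=|\pi_Yd|-|\pi_Xd|+\varepsilon\psi(d),\qquad\varepsilon>0,\tag{3.1}$$

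where $\psi\not\equiv0$ is continuous, positively homogeneous and supported in a closed cone $\Gamma$. Put

$$F_e(d)=|\pi_Yd|+|\pi_{e^\perp}d|,\qquad G_b(d)=|\pi_Xd|+|\pi_{b^\perp}d| .$$

We require two properties.

(A) $\Gamma\cap Y^\perp=\{0\}$, and some point of $X^\perp\setminus Y^\perp$ lies outside $\Gamma$.

(B) $F_e+\varepsilon\psi$ is convex for every $e$ in some basis of $X^\perp$, and $G_b-\varepsilon\psi$ is convex for every $b$ in some basis of $Y^\perp$.

These properties suffice. By (B), the function $|\pi_X\cdot|+|\pi_{e^\perp}\cdot|$ belongs to $P(h)$, and it vanishes at $\pm e$. So $h\in Q(\mathbb R^n)$ and $\omega_h(e)=0$ on a basis of $X^\perp$. Hence $X(h)\subset X$, and likewise $Y(h)\subset Y$.

At a point $u\in X^\perp\setminus(Y^\perp\cup\Gamma)$ the function $h_u+|\pi_X\cdot|$ is linear. At a point $u\in Y^\perp\setminus X^\perp$ the function $h_u-|\pi_Y\cdot|$ is linear. By Lemma 2.4(b), $X(h)=X$ and $Y(h)=Y$.

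Finally, let $w\in U(h)$, $w\ne0$. Then $w\perp X+Y$, so $\psi$ is affine along $w$. By (A), $\pm w\notin\Gamma$, so $\psi(z+sw)=0$ for large $|s|$. This forces $\psi\equiv0$, which is false. Hence $U(h)=\{0\}$ and $V(h)=\mathbb R^n$.

To construct $\psi$ we use the following observation. Let $e\notin Y^\perp$ and $d\notin Y^\perp+\mathbb Re$. Then $F_e$ is smooth near $d$, and the null space of its Hessian at $d$ is

$$(Y^\perp+\mathbb Rd)\cap(\mathbb Re+\mathbb Rd)=\mathbb Rd .\tag{3.2}$$

So on an affine hyperplane through $d$ which misses $0$, the Hessian of $F_e$ is positive definite near $d$. The same applies to $G_b$, with $X$ in place of $Y$.

*Case 1: $\dim X\ge2$ and $\dim Y\ge2$.* Choose a basis $\{e_i\}$ of $X^\perp$ outside $Y^\perp$, and a basis $\{b_j\}$ of $Y^\perp$ outside $X^\perp$. The finitely many subspaces $Y^\perp+\mathbb Re_i$ and $X^\perp+\mathbb Rb_j$ are proper. Take a closed convex cone $\Gamma$ with nonempty interior which meets each of them only at $0$, and which has a compact section by an affine hyperplane. Let $\psi\not\equiv0$ be positively homogeneous, smooth outside $0$, and supported in $\Gamma$.

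Property (A) is clear. By (3.2) and compactness of the section, the functions in (B) are locally convex outside $0$ when $\varepsilon$ is small. Hence they are convex.

*Case 2: $\dim X=1$.* The case $\dim Y=1$ follows from this one by changing the sign of $h$. Here $X\cap Y=\{0\}$ and $\dim Y\ge2$. An invertible linear change of variables maps the kernels by the transposed matrix, so we may assume $X\perp Y$.

Write $d=(s,y_1,y',t)$, with $s\in X=\mathbb R$, $(y_1,y')\in Y$ and $t\in(X+Y)^\perp$. Put $w=(y',t)$. On the hyperplane $y_1=1$ define

$$\psi=-\Phi,\qquad\Phi(s,w)=\max\{a,0\}^3,\qquad a=1-|w|^2-|s| .$$

Extend $\psi$ to $y_1>0$ by homogeneity and to $y_1\le0$ by zero. Its support $\Gamma$ lies in $\{|y'|\le y_1\}$ and meets $\{y_1\le0\}$ only at $0$. Hence (A) holds.

The function $\Phi$ is $C^2$ on each of the closed half-spaces $s\ge0$ and $s\le0$, with bounded Hessian. Across $s=0$ its $s$-derivative jumps by $-6\max\{a,0\}^2\in[-6,0]$.

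Choose a basis of $X^\perp$ consisting of vectors $e$ whose components satisfy $|y'|>|y_1|$. For such $e$, (3.2) applies at every point of $\Gamma\setminus\{0\}$. The jump of $-\Phi$ is nonnegative. Therefore $F_e+\varepsilon\psi$ is convex for small $\varepsilon$.

Next choose a basis of $Y^\perp$ consisting of vectors $b=(1,0,0,\tau)$ with $|\tau|\le1/4$. These vectors are parallel to the hyperplane $y_1=1$. Write a direction in that hyperplane as $\xi=rb+\xi'$, with $\xi'\perp b$. At points where $s\ne0$ and $a>0$ one has $|\langle\nabla a,b\rangle|\ge1/2$ and $|\nabla a|^2\le5$. Hence, denoting by $\xi_w$ the $w$-component of $\xi$,

$$\langle\nabla a,\xi\rangle^2\ge\frac{r^2}8-5|\xi'|^2,\qquad|\xi_w|^2\le\frac{r^2}8+2|\xi'|^2 .$$

Since $0<a\le1$, we get

$$D^2\Phi[\xi]=6a\langle\nabla a,\xi\rangle^2-6a^2|\xi_w|^2\ge-42|\xi'|^2 ,$$

where $D^2\Phi[\xi]$ is the second derivative in the direction $\xi$.

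On the hyperplane, $|\pi_{b^\perp}d|=\big(1+|\pi_{b^\perp}(s,0,w)|^2\big)^{1/2}$. On the support of $\Phi$ its second derivative in the direction $\xi$ is at least $c|\xi'|^2$, for some $c>0$. The $s$-derivative of $|s|+\varepsilon\Phi$ jumps across $s=0$ by at least $2-6\varepsilon$. Therefore $G_b-\varepsilon\psi$ is convex when $\varepsilon\le\min\{c/42,1/3\}$. This proves (B). $\square$

**Corollary 1.** Let $f$ be quasidifferentiable at $x\in\mathbb R^n$. Then $f$ is Gâteaux differentiable at $x$ if and only if $\partial^*f(x)=\partial^-f(x)=\{0\}$. $\square$

**Corollary 2.** The two sides of (1.2) span the same subspace for every quasidifferentiable $f$ on $\mathbb R^n$ if and only if $n\le3$. For each $n\ge4$ there is a function with

$$\dim\partial^*f(x)=1,\qquad\dim\partial^-f(x)=2,\qquad\dim\partial_*f(x)=n .\qquad\square$$

The next corollary extends the planar theorem of [4] to every $n$, under a condition on the symmetric kernels alone.

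**Corollary 3.** If $\dim(\partial^*f(x)+\partial^-f(x))\le2$, then (1.1) and (1.2) hold.

**Proof.** By Theorem 3.1, $\dim V(h)\le2$. Apply Lemma 2.3 with $W=V(h)$, and then [3], [4] to $\pm h|_W$. $\square$

**Remark 1.** One vanishing kernel gives a subgradient, by Theorem 2.6, but it does not give convexity. Take $X=\{0\}$ and a plane $Y\subset\mathbb R^3$ in (3.1). Choose $\psi$ as in Case 1, using only the vectors $e_i$. Then $\partial^*h=\{0\}$. However, $h$ is not convex along $Y^\perp$, since on some such line it is bounded and nonconstant. Thus $h$ has the same sub-kernel and super-kernel as the convex function $\delta^*(\cdot\,|\,\partial_*h)$, though it differs from it. Nonconvex, separately convex, positively homogeneous functions in dimension three and higher were given in [1].

## 4. Functions with small symmetric kernels

We now show that Corollary 1 of Theorem 3.1 is unstable. The idea is to add two variables, bend the creases of a concave function slightly, and smooth them at a still smaller scale.

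Fix $m\ge1$ and write points of $\mathbb R^{m+2}$ as $(t,y)\in\mathbb R^m\times\mathbb R^2$. We fix the following data.

- Pairwise nonparallel unit vectors $y^1,\dots,y^{m+2}\in\mathbb R^2$, the last two being the standard basis.
- The standard basis $c^1,\dots,c^m$ of $\mathbb R^m$, together with $c^{m+1}=c^{m+2}=0$.
- A positively homogeneous map $\gamma:\mathbb R^2\to\mathbb R^m$, smooth outside $0$, such that $\gamma(y)=\langle y,y^j\rangle c^j$ in a conic neighbourhood of $\pm y^j$ for each $j$. It is obtained by using cut-off functions on the circle.
- A smooth even probability density $\rho$ supported in the unit ball of $\mathbb R^m$.

For $0<\lambda\le1$ define a linear operator $A$ and vectors $d^j$ by

$$(Ag)(t,y):=\int g\big(t-\lambda^2\gamma(y)+\lambda^3|y|w\big)\rho(w)\,dw,\qquad d^j:=(\lambda^2c^j,y^j).$$

For $v\in\mathbb R^{m+2}$ and $L\ge0$ one has

$$|\langle v,d^j\rangle|\le2\lambda^3L\ \ \forall j\quad\Longrightarrow\quad|v_i|\le5\lambda L\ \ \forall i.\tag{4.1}$$

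Indeed, the last two coordinates of $v$ are at most $2\lambda^3L$ in modulus. Hence $\lambda^2|v_j|\le(2+2\sqrt2)\lambda^3L$ for $j\le m$.

**Lemma 4.1.** There is $K\ge1$, depending only on the fixed data, with the following properties. For every $\lambda\in(0,1]$ and every $L$-Lipschitz sublinear function $p$ on $\mathbb R^m$:

(a) $|Ap(t,y)-p(t)|\le K\lambda L|y|$;

(b) $Ap+K\lambda L|y|$ is sublinear;

(c) $F:=K\lambda L|y|-Ap$ satisfies $\omega_F(d^j)\le2\lambda^3L$ for $j=1,\dots,m+2$.

**Proof.** Part (a) is immediate. For (b), write the integrand as

$$\max_{v\in\partial p}\big\{\langle v,t\rangle-\lambda^2\langle v,\gamma(y)\rangle+\lambda^3\langle v,w\rangle|y|\big\}.$$

On the unit circle, the second derivatives of the terms containing $y$ are bounded by a constant times $\lambda^2L$. So each function in braces becomes convex after $K\lambda L|y|$ is added, provided $K$ is large. This proves (b), and it shows that $F\in Q(\mathbb R^{m+2})$.

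For (c), fix $j$. Use $t-\lambda^2\langle y,y^j\rangle c^j$ as the new variable $t$, and rotate $y$ so that $y^j=(1,0)$. Then $d^j=(0,(1,0))$. The function $Ap$ keeps its form, with $\gamma$ replaced by $\tilde\gamma(y)=\gamma(y)-\langle y,y^j\rangle c^j$. This map vanishes on $\{|y_2|\le\kappa|y_1|\}$ for some $\kappa>0$. Put

$$p_1(t,y)=\int p(t+\lambda^3|y|w)\rho(w)\,dw,\qquad p_2(t,y)=\int_{|w|\le R}p(t+y_2w)\,dw,$$

with $R$ to be chosen. Clearly $p_2$ is sublinear. So is $p_1$, because $\int p(t+rw)\rho(w)\,dw$ is convex in $(t,r)$ and even in $r$, hence nondecreasing in $r\ge0$. Moreover,

$$p_1(\pm d^j)\le\lambda^3L,\qquad p_2(\pm d^j)=0 .$$

It is therefore enough to show that $F+p_1+Mp_2$ is convex for some $M>0$. We need only check local convexity on $\{y\ne0\}$. This set is covered by the open sets

$$\{|y_2|<\kappa|y_1|\}\qquad\text{and}\qquad\{|y_1|<2|y_2|/\kappa\}.$$

On the first set $p_1=Ap$. The sum then equals $K\lambda L|y|+Mp_2$, which is convex.

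On the second set we show that $F+Mp_2$ is locally convex. By homogeneity we may take $y_2=\pm1$ and $y_1=s$ with $|s|<2/\kappa$. The function becomes

$$K\lambda L\sqrt{1+s^2}-\int p\big(t+a(s,w)\big)\rho(w)\,dw+M\int_{|w|\le R}p(t+w)\,dw,\tag{4.2}$$

where

$$a(s,w)=-\lambda^2\tilde\gamma(s,\pm1)+\lambda^3\sqrt{1+s^2}\,w .$$

Choose $R$, depending only on the fixed data, so that $|a|$, $|a_s|$ and $|a_{ss}|$ are at most $R\lambda^2$ for $|s|<2/\kappa$ and $|w|\le1$. Here subscripts denote derivatives.

We prove that (4.2) is convex for every convex $L$-Lipschitz function $p$, homogeneous or not. By mollification we may assume that $p$ is smooth. The second derivative of the first integral in (4.2), in the direction $(\xi,\zeta)\in\mathbb R^m\times\mathbb R$, is

$$\int\Big\{D^2p(t+a)[\xi+\zeta a_s]+\zeta^2\langle\nabla p(t+a),a_{ss}\rangle\Big\}\rho\,dw .$$

Since $D^2p$ is positive semidefinite, this is at most

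$$2\int D^2p(t+a)[\xi]\,\rho\,dw+\zeta^2\Big(2R^2\lambda^4\int\Delta p(t+a)\,\rho\,dw+R\lambda^2L\Big).\tag{4.3}$$

Integration by parts in $w$ gives

$$\int\Delta p(t+a)\,\rho\,dw\le\lambda^{-3}L\|\nabla\rho\|_{L^1}.$$

So the coefficient of $\zeta^2$ in (4.3) is at most $(2R^2\|\nabla\rho\|_{L^1}+R)\lambda L$. It is dominated by $K\lambda L(1+s^2)^{-3/2}$, the second derivative of the first term of (4.2), as soon as

$$K\ge\big(2R^2\|\nabla\rho\|_{L^1}+R\big)\big(1+4/\kappa^2\big)^{3/2}.$$

The substitution $w'=a(s,w)$ bounds the first term of (4.3) by

$$2\lambda^{-3m}\max\rho\int_{|w'|\le R}D^2p(t+w')[\xi]\,dw' .$$

With $M=2\lambda^{-3m}\max\rho$, this is the second derivative of the last term of (4.2). Hence (4.2) is convex. There are finitely many $j$, so one constant $K$ serves for all of them. $\square$

In the next theorem, functions converge uniformly on the unit ball and sets converge in the Hausdorff metric.

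**Theorem 4.2.** Let $n\ge2$, let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $g(d)=\min_{v\in C}\langle v,d\rangle$. The following are equivalent:

(a) $\dim C\le n-2$;

(b) there are $h_k\in Q(\mathbb R^n)$ with $h_k\to g$ and $\partial^*h_k\to\{0\}$;

(c) there are $h_k\in Q(\mathbb R^n)$ with $h_k\to g$, $\partial^*h_k\to\{0\}$, $\partial^-h_k\to\{0\}$ and $\partial_*h_k\to C$.

**Proof.** (a)$\Rightarrow$(c). The case $n=2$ is trivial, so let $m=n-2\ge1$. After a translation and a rotation of $C$, we may assume $C\subset\mathbb R^m\times\{0\}$. Then $g(t,y)=-p(t)$, with $p$ sublinear. Let $F$ be the function in Lemma 4.1, and let $\lambda\downarrow0$.

By part (a) of that lemma, $F\to g$. By part (c) and (4.1), $\partial^*F\to\{0\}$. Furthermore,

$$F=2K\lambda L|y|-q,\qquad q=Ap+K\lambda L|y|,$$

and $q$ is sublinear. This representation shows that $\partial^-F$ lies in the ball of radius $4K\lambda L$. Together with (2.3), it also gives

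$$-F(-d)\le\delta^*(d\,|\,\partial_*F)\le-F(-d)+4K\lambda L|y|,\qquad d=(t,y).$$

Since $-g(-d)=\delta^*(d\,|\,C)$, we obtain $\partial_*F\to C$.

(c)$\Rightarrow$(b) is obvious.

(b)$\Rightarrow$(a). Suppose that $\partial^*h$ lies in the ball of radius $\theta>0$ about $0$. We claim that there is a two-dimensional subspace $\Pi$ with

$$h(d)+h(-d)\ge-12\,\theta,\qquad\forall d\in\Pi,\ |d|=1.\tag{4.4}$$

For each unit vector $v$ one has $2\theta v\notin\partial^*h$. By (2.1) and rescaling, there is $d$ with $\omega_h(d)\le2\theta$ and $\langle v,d\rangle>1$. By compactness of the sphere, a finite set $D$ of such vectors $d$ serves for all $v$.

Let $d_1$ be a longest vector of $D$, so that $|d_1|>1$. Take a unit vector $v\perp d_1$ and a vector $d_2\in D$ with $\langle v,d_2\rangle>1$. Let $\Pi$ be the span of $d_1$ and $d_2$. If $d=\alpha d_1+\beta d_2$ is a unit vector, then $|\beta|\le1$ and $|\alpha||d_1|\le1+|d_2|\le2|d_1|$.

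Since $\omega_{h|_\Pi}\le\omega_h$ on $\Pi$, every $w\in\partial^*(h|_\Pi)$ satisfies $|\langle w,d_i\rangle|\le2\theta$. Hence $|\langle w,d\rangle|\le6\theta$. Now (4.4) follows from (1.1) for $h|_\Pi$.

If $\dim C\ge n-1$, then $\Pi$ contains a unit vector $d$ parallel to the affine hull of $C$. For this vector $g(d)+g(-d)\le-r$, where $r>0$ is the least width of $C$ within its affine hull. By (4.4),

$$12\,\theta+2\max_{|d|\le1}|h(d)-g(d)|\ge r ,$$

which excludes (b). $\square$

**Corollary 1.** For $n\ge3$ there is no constant $c$ such that

$$\operatorname{diam}\partial_*h\le c\,\big(\operatorname{diam}\partial^*h+\operatorname{diam}\partial^-h\big)$$

for all $h\in Q(\mathbb R^n)$. $\square$

**Remark 1.** Let $n\ge3$ and let $C=[-v,v]$, where $v$ is a unit vector. For the functions in (c), the left side of (1.1) tends to $-|\langle v,\cdot\rangle|$, while the right side tends to $+|\langle v,\cdot\rangle|$. So formula (1.1) may return nearly the negative of the derivative.

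## 5. Kernels in infinite-dimensional spaces

Iterating Lemma 4.1 makes the symmetric kernels vanish exactly.

**Theorem 5.1.** Let $E$ be an infinite-dimensional Banach space, $E_0$ a finite-dimensional subspace, and $g\in Q(E_0)$. Then $g$ has an extension $h\in Q(E)$ with

$$\partial^*h=\partial^-h=\{0\}.$$

**Proof.** We may assume $E_0\ne\{0\}$, and identify $E_0$ with $\mathbb R^{m_0}$ by means of a basis. Put $m_k=m_0+2k$, and regard $\mathbb R^{m_k}\subset\mathbb R^{m_{k+1}}\subset\ell^2$ in the usual way. Let $K_k$ be the constant of Lemma 4.1 for $m=m_k$.

*Step 1: construction.* Put $h_0=g$. Given $h_k\in Q(\mathbb R^{m_k})$, write $h_k=q_k-p_k$ with $p_k,q_k$ sublinear and $L_k$-Lipschitz, where $L_k\ge1$. Choose $\lambda_k\in(0,1]$ so that

$$\varepsilon_k:=K_k\lambda_kL_k\le2^{-k}.$$

Let $A_k$ and $d_k^j$ be the corresponding operator and vectors, and define

$$h_{k+1}:=A_kh_k+2(-1)^k\varepsilon_k|y| .$$

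Then $h_{k+1}\in Q(\mathbb R^{m_{k+1}})$, and it extends $h_k$. So these functions define a function $H$ on the finitely supported sequences.

For even $k$,

$$h_{k+1}=(A_kq_k+\varepsilon_k|y|)+(\varepsilon_k|y|-A_kp_k).$$

The first summand is sublinear, and adding a sublinear function does not increase $\omega$. For odd $k$ the same representation holds for $-h_{k+1}$, with $p_k$ and $q_k$ interchanged. By Lemma 4.1(c),

$$\omega_{(-1)^kh_{k+1}}(d_k^j)\le2\lambda_k^3L_k,\qquad\forall j.\tag{5.1}$$

*Step 2: every representation extends.* Let $h_l=\tilde q_l-\tilde p_l$ be any representation of $h_l$ by sublinear functions. For $k\ge l$, let $\Lambda_k$ be the larger of the Lipschitz constants of $\tilde p_k$ and $\tilde q_k$, and define recursively

$$\tilde p_{k+1}=A_k\tilde p_k+(2^{-k}\Lambda_k+2\varepsilon_k)|y|,$$

$$\tilde q_{k+1}=A_k\tilde q_k+\big(2^{-k}\Lambda_k+2\varepsilon_k+2(-1)^k\varepsilon_k\big)|y| .$$

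Since $K_k\lambda_k\le2^{-k}$, both functions are sublinear by Lemma 4.1(b). They extend $\tilde p_k$ and $\tilde q_k$, and $\tilde q_{k+1}-\tilde p_{k+1}=h_{k+1}$.

A sublinear function bounded above by $\Lambda|\cdot|$ is $\Lambda$-Lipschitz. Hence Lemma 4.1(a) gives

$$\Lambda_{k+1}\le(1+2^{1-k})\Lambda_k+2^{2-k},$$

so the sequence $\Lambda_k$ is bounded. Therefore $\tilde p_l$ and $\tilde q_l$ extend to continuous sublinear functions on $\ell^2$ whose difference extends $H$. Keeping the notation $H$ for this extension, we have

$$H\in Q(\ell^2),\qquad\omega_{\pm H}\le\omega_{\pm h_l}\ \text{ on }\mathbb R^{m_l},\quad\forall l.\tag{5.2}$$

*Step 3: transfer to $E$.* By the Hahn–Banach theorem, the chosen basis of $E_0$ extends to a biorthogonal sequence $(x_i,x_i^*)_{i\ge1}$. After rescaling we may assume $\|x_i^*\|\le2^{-i}$ for $i>m_0$. The operator $Jx=(x_i^*(x))_{i\ge1}$ is bounded from $E$ to $\ell^2$, and it maps $x_i$ to the $i$-th unit vector.

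Put $h=H\circ J$. Then $h\in Q(E)$, $h$ extends $g$, and $\omega_{\pm h}\le\omega_{\pm H}\circ J$.

Let $v\in\partial^*h$. By (5.1), (5.2) and (4.1), for every even $k$,

$$|\langle v,x_i\rangle|\le5\lambda_kL_k\le5\cdot2^{-k},\qquad i\le m_{k+1}.$$

Hence $\langle v,x_i\rangle=0$ for all $i$. Also $|\langle v,x\rangle|\le\omega_H(Jx)\le c|Jx|$ for some constant $c$. So for each $x\in E$,

$$|\langle v,x\rangle|=\Big|\Big\langle v,\ x-\sum_{i\le N}x_i^*(x)x_i\Big\rangle\Big|\le c\Big(\sum_{i>N}x_i^*(x)^2\Big)^{1/2}\longrightarrow0\quad(N\to\infty).$$

Thus $\partial^*h=\{0\}$. The odd values of $k$ give $\partial^-h=\{0\}$ in the same way. $\square$

**Corollary 1.** A Banach space $E$ is finite-dimensional if and only if every $h\in Q(E)$ with $\partial^*h=\partial^-h=\{0\}$ is linear.

**Proof.** In finite dimension use Corollary 1 of Theorem 3.1. In infinite dimension apply Theorem 5.1 to $g(t)=-|t|$ on a line. $\square$

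The function obtained in this proof has no linear minorant, and by (2.3) its sub-kernel is not a singleton. This gives the last line of the table in Section 1.
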